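# A Direct-Sum Lower Bound for Instance-wise Min-max Bilevel Formulations with Applications in Multi-task AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Zhong and Yang write multi-task AUC and partial AUC maximization as min-max bilevel problems with one block of dual and lower-level variables per task. We ask whether the $m$ tasks can share these variables. We allow any formulation whose objectives average over single examples, with unrestricted nonconvex primal variables, and we require error at most $\epsilon$ on all data with a given class prior.

For the usual convex surrogates on bounded scores, sharing does not help in the worst case. When the score range exceeds the margin, square-loss partial AUC needs $(2-O(\epsilon))m$ variables, which matches their count of $2m$. The hinge, squared hinge and logistic losses then need $\Theta(m\epsilon^{-1/2})$, $\Theta(m\epsilon^{-1/3})$ and $\Theta(m\log(1/\epsilon))$ variables.

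For AUC itself, sharing does help. Take unrestricted labels and linear heads on a shared encoder of width $d\gtrsim\log(1/\epsilon)$, with integer entries bounded by $G\ge1/\epsilon$. The optimal number of variables for worst-case heads is $\min\{m,\sqrt{md},d/\epsilon\}/\epsilon$, up to factors polylogarithmic in $dG$. All our lower bounds follow from one entropy argument.

## 1 Introduction

We study representations of a risk $F(D)$, where $D$ is the distribution of one example $\xi$, by the value of a problem of the form

$$
\begin{aligned}
V(D)&=\inf_{x\in\mathcal X}\ \inf_{y\in Y_D(x)}\ \max_{\alpha\in\mathcal A}\ \mathbb E_D f(x,\alpha,y;\xi) &&\text{(upper)}\\
Y_D(x)&=\operatorname*{arg\,min}_{y\in\mathbb R^{d_y}}\ \mathbb E_D\, g(x,y;\xi). &&\text{(lower)}
\end{aligned}\tag{1}
$$

The set $\mathcal A\subset\mathbb R^{d_\alpha}$ is convex, the upper objective is concave in $\alpha$, and the lower objective is convex in $y$. An example consists of an encoder output and its labels, so training the encoder changes $D$. The variable $x$ collects any additional primal variables. We call $k=d_\alpha+d_y$ the *size* of (1). It counts the variables that a single-loop method has to track while the model moves.

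Hu, Zhong and Yang [1] formulate square-loss partial AUC with one dual variable and one lower-level threshold per task, which gives size $2m$. The iteration bound of their algorithms grows linearly with the number of blocks. It is therefore natural to look for a formulation with fewer blocks. In multi-label data, one example carries the scores and labels of all tasks, so one variable can track a nonlinear statistic of all of them.

Ruling this out takes more than a dimension count. Such a count finds one direction in which a small formulation is wrong. That direction may affect a single task, in which case the average error is only $O(1/m)$. Moreover, as we show, for some risks the tasks really can share their variables.

### 1.1 Related work

**Multi-block optimization.** Faster multi-block bilevel algorithms were given in [2] under smoothness of the sample functions. Oracle lower bounds are known for convex coupled compositional problems [3], including the dependence on the number of blocks, and for single-block minimax and bilevel problems [4, 5]. These works take the formulation as given.

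**Formulations of AUC.** The saddle-point form of square-loss AUC is due to Ying, Wen and Lyu [6]. It was extended to other losses by polynomial approximation in [7]. For partial AUC, [8] keeps one variable per positive example, while [1, 9, 10] keep a constant number per task for the square loss. Applied to $m$ tasks, all these constructions use at least $m$ variables. We know of no earlier lower bound that allows sharing across tasks.

**Elicitation complexity.** The closest lower bounds concern the dimension needed to elicit a statistic exactly or to obtain a consistent convex surrogate [11, 12, 13]. They use the fact that optimality conditions are linear in the distribution. Lemma 2.4 adapts that argument to (1). Our task is to make it survive a constant error averaged over many tasks.

**Tools.** We use Marton's coupling [14] and the Gelfand number estimate of Carl and Pajor [16]. Tilting a measure only in directions that preserve given constraints is an idea from stochastic localization; see Klartag [15].

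### 1.2 Our Contributions

In Section 2 we prove a lower bound on the size of any $\epsilon$-accurate formulation (1). It requires no smoothness and no restriction on the primal variables. In Section 3.1 we deduce that, for the usual convex surrogates on bounded scores, treating the tasks separately is optimal up to constants in the worst case. For the square loss it is optimal up to a factor $1-O(\epsilon)$. In Section 3.2 we construct a shared formulation of AUC for integer features and linear heads, whose size stays bounded as $m\to\infty$. We also prove a lower bound that matches it up to logarithms when the width is at least logarithmic in $1/\epsilon$ and the entries may be as large as $1/\epsilon$.

These results concern the size of a formulation and not its oracle complexity. They apply to objectives that average over single examples, as in [1, 6, 9]. If a sample may be a pair of examples, AUC needs no auxiliary variables.

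## 2 Proposed Lower Bound and Analysis

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\delta_s$ for a point mass, and $\mathrm{KL}$ for relative entropy in nats. Let $\mathcal D$ be a convex set of finitely supported distributions, and let $F:\mathcal D\to\mathbb R$.

**Assumptions.** The set $\mathcal X$ is arbitrary. So is the dependence of $f$ on $(x,y)$ and of $g$ on $x$. We require only the following.

**Assumption 2.1.** The functions $f$ and $g$ are real-valued, and:

- For every $D\in\mathcal D$, the upper objective is concave in $\alpha$ on $\mathcal A$ and the lower objective is convex in $y$. Both optima are attained.
- Either $f$ is differentiable in $\alpha$ for every $\xi$, or it is concave in $\alpha\in\mathbb R^{d_\alpha}$ for every $\xi$.
- Either $g$ is differentiable in $y$ for every $\xi$, or it is convex in $y$ for every $\xi$.

The partial AUC formulation of [1] satisfies this assumption once its blocks are concatenated.

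**Definition 2.2.** A formulation is *$\epsilon$-accurate* if it satisfies Assumption 2.1 and $|V(D)-F(D)|\le\epsilon$ for all $D\in\mathcal D$. We denote the least size of such a formulation by $k^*(\epsilon)$.

### 2.1 The Hard Families

A product distribution is not an affine function of its marginals. To exploit linear optimality conditions, we therefore let the tasks be arbitrarily correlated.

**Definition 2.3.** A *component* consists of a finite alphabet $\Omega$, a length $r$, and a map $\phi:\Omega\to\mathbb R^n$. We require that $\|\phi\|^2\le n$, and that $\phi$ has mean zero and identity covariance under the uniform distribution. For $\omega\in\Omega^r$, put $\Phi(\omega)=(\phi(\omega_1),\dots,\phi(\omega_r))$.

A *family* consists of finitely many components, indexed by $j$, and an affine map $\pi=(\pi_j)_j\mapsto D_\pi\in\mathcal D$. Here $\pi_j$ ranges over all distributions on $\Omega_j^{r_j}$. We write $\mu_j(\pi)=\mathbb E_{\pi_j}\Phi_j$, and $\pi^\circ$ for the tuple of uniform distributions.

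The simplest example is the *sign component* of length $m$, with $\Omega=\{\pm1\}$, $n=1$ and $\phi(\omega)=\omega$. Its $i$-th letter will control the $i$-th task.

### 2.2 Lower Bound Analysis

The proofs for this section are in Appendix A. We first show that $V$ has an almost tight affine majorant on a subspace of codimension at most $k$.

**Lemma 2.4.** Consider an $\epsilon$-accurate formulation of size $k$. For every $D_0\in\mathcal D$ and $\eta>0$ there are maps $f_0:\operatorname{supp}D_0\to\mathbb R$ and $\Gamma:\operatorname{supp}D_0\to\mathbb R^k$ such that $\mathbb E_{D_0}f_0\le V(D_0)+\eta$, and

$$V(D)\le\mathbb E_Df_0$$

for every $D\in\mathcal D$ with $\operatorname{supp}D\subset\operatorname{supp}D_0$ and $\mathbb E_D\Gamma=\mathbb E_{D_0}\Gamma$.

We want to move within this subspace until many tasks have changed. Correlations created along the way could remove the directions that we need. The next lemma charges every lost direction to entropy, at a rate independent of the length $r$.

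**Lemma 2.5.** For any component and any distribution $\pi$ on $\Omega^r$, the matrix $\operatorname{Cov}_\pi(\Phi)$ has at most $32\,n\,\mathrm{KL}(\pi\|\pi^\circ)$ eigenvalues below $1/4$.

Combining the two lemmas gives the main inequality.

**Theorem 2.6.** Suppose that a family satisfies

$$F(D_\pi)\ge F(D_{\pi^\circ})+A(\pi)+\mathcal Q(\mu(\pi))\quad\text{for all }\pi,\tag{2}$$

where $A$ is affine with $A(\pi^\circ)=0$, and $\mathcal Q$ is a possibly indefinite quadratic form. Suppose also that $\mathcal Q(u)\ge\beta\sum_jn_j\|u_j\|^2$ on a linear subspace $\mathcal S$, with $\beta>0$. Then

$$k^*(\epsilon)\ge\dim\mathcal S-128\,\epsilon/\beta .$$

Taking $\mathcal S$ to be the whole space and $\beta=\sigma/m$ gives a direct-sum statement.

**Corollary 2.7.** Suppose that a family of $J$ sign components of length $m$ satisfies $F(D_\pi)=\frac1m\sum_{i=1}^m\varphi(\mu_{1,i},\dots,\mu_{J,i})$. If $\varphi(v)\ge\varphi(0)+\langle a,v\rangle+\sigma\|v\|^2$ on $[-1,1]^J$ for some $a$ and some $\sigma>0$, then

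$$k^*(\epsilon)\ge(J-128\,\epsilon/\sigma)\,m .$$

**Remark.** Approximating the value is not essential. Suppose that Assumption 2.1 holds, that the infima in (1) are attained, and that $V(D)\le V(D')$ implies $F(D)\le F(D')+2\epsilon$. Then the same bounds hold for $k+1$. They therefore also cover formulations that only order models correctly.

## 3 Applications in Multi-task (Partial) AUC Maximization

An example is $\xi=(z,b)$, with encoder output $z\in\mathcal Z\subset\mathbb R^d$ and label vector $b\in\mathcal B\subset\{\pm1\}^m$. Task $i$ has a head $w_i$ and score $s_i=\langle w_i,z\rangle$. Fix a class prior $p\in(0,1)$. Let $\mathcal D$ consist of the finitely supported distributions on $\mathcal Z\times\mathcal B$ with $\Pr(b_i=1)=p$ for all $i$. A formulation may depend on $p$, $\mathcal Z$, $\mathcal B$ and the heads.

Let $P_i$ and $Q_i$ be the laws of $s_i$ given $b_i=1$ and $b_i=-1$. For $\rho\in(0,1]$, let $Q_i^\rho$ be the top $\rho$-fraction of $Q_i$, normalized to mass one. For a loss $\ell$, define

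$$K(P,Q)=\iint\ell(t-s)\,dP(s)\,dQ(t),\qquad F(D)=\frac1m\sum_{i=1}^mK(P_i,Q_i^\rho).$$

We extend $K$ bilinearly to signed measures. The choice $\ell(u)=(c+u)^2$, with margin $c>0$, gives the partial AUC objective of [1] before smoothing.

### 3.1 Convex Surrogates

Assume that all scores lie in $[0,R]$. We prove the lower bounds in two settings.

- **(I) Narrow encoder, unrestricted labels.** Here $d=1$, $\mathcal Z=[0,R]$, all heads equal $1$, and $\mathcal B=\{\pm1\}^m$.
- **(II) Wide encoder, common labels.** Here $d=m$, $\mathcal Z=[0,R]^m$, the heads are the coordinate vectors, and $\mathcal B=\{\pm\mathbf 1\}$.

**Theorem 3.1.** Fix $p,\rho,R$ and $\ell$. The following statements hold for all $m\ge1$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ and all constants depend only on $p,\rho,R,\ell$. The lower bounds hold in each of (I) and (II). The upper bounds hold whenever the scores lie in $[0,R]$.

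(a) If $\ell$ is convex and not affine on $[-R,R]$, then $k^*(\epsilon)\ge(1-C\epsilon)m$.

(b) Let $\ell(u)=(c+u)^2$. Put $k_0=2$ if $\rho<1$ and $R>c$, and $k_0=1$ otherwise. Then
$$(k_0-C\epsilon)m\le k^*(\epsilon)\le k_0m .$$

(c) If $\ell(u)=(c+u)_+^\nu$ with an integer $\nu\ge1$ and $0<c<R$, then $k^*(\epsilon)=\Theta(m\,\epsilon^{-1/(\nu+1)})$.

(d) If $\ell(u)=\ln(1+e^u)$, then $k^*(\epsilon)=\Theta(m\ln(1/\epsilon))$.

The proof is in Appendix B. The upper bounds apply standard tools to each task separately. The substance of the theorem is that no shared formulation does better.

**Remark.** By (b), the size $2m$ used in [1] is exactly the minimum when $\rho<1$, $R>c$ and $\epsilon<1/(Cm)$. At constant accuracy one can save only an $O(\epsilon)$ fraction of it, which is the order saved by ignoring some tasks. When $R\le c$, the thresholds can be made primal variables. This is the range considered in [9].

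### 3.2 AUC with a Shared Encoder

Now let $\rho=1$. For $\ell_{01}(u)=(1+\operatorname{sgn}u)/2$, the risk $F$ is one minus the average AUC. By the Mann–Whitney rank-sum identity, the positives can be compared with the pooled scores instead of the negative scores. The pooled scores of all tasks are determined by the distribution of $z$ alone, and this makes sharing possible.

**Theorem 3.2.** Let $\rho=1$, $\mathcal B=\{\pm1\}^m$ and $\mathcal Z=\{-G,\dots,G\}^d$ for an integer $G\ge1$, and let the heads lie in $\mathcal Z$. Put

$$T=\frac1\epsilon\min\Big\{m,\ \sqrt{md},\ \frac d\epsilon\Big\}.$$

There are $C,\epsilon_0>0$, depending only on $p$, such that the following hold for $0<\epsilon\le\epsilon_0$.

(a) Let $\ell:\mathbb R\to[0,1]$ be nondecreasing with $\ell(u)+\ell(-u)=1$. Then $k^*(\epsilon)\le CT\ln^3(2dG)$ for all heads. The formulation has no primal or dual variables, and its lower-level Hessian is the identity.

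(b) Let $\ell=\ell_{01}$, $G\ge1/\epsilon$ and $d>\lceil2\log_2(1/\epsilon)\rceil$. Then there are heads in $\{0,1\}^d$ for which $k^*(\epsilon)\ge T/(C\ln^3(1/\epsilon))$.

The proof is in Appendix C.

**Remark.** Under the conditions of (b), and up to logarithms, the worst-case size has three regimes.

| Number of tasks | Optimal size for AUC |
|---|---|
| $m\le d$ | $m/\epsilon$ |
| $d\le m\le d/\epsilon^2$ | $\sqrt{md}/\epsilon$ |
| $m\ge d/\epsilon^2$ | $d/\epsilon^2$ |

The proof of Theorem 3.1(a) uses only the scores $0$ and $R$, so it also applies to integer features. Hence, with enough tasks and unrestricted labels, AUC itself has a smaller formulation than its square-loss surrogate needs in the worst case.

## 4 Conclusion and Future Work

For instance-wise formulations that know only the class prior, the per-task blocks of [1] are unavoidable in the worst case for non-affine convex surrogates. They can be avoided for AUC itself when the encoder is narrow relative to the number of tasks.

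Our upper bounds count variables only. We do not claim that they satisfy the smoothness assumptions of [1], or that the upper objective in Theorem 3.2(a) can be evaluated efficiently. It would be useful to find an efficient shared formulation, and to extend Theorem 3.2 to $\rho<1$.

## Appendix A. Analysis of the General Lower Bound

*Proof of Theorem 2.6.* Take an $\epsilon$-accurate formulation of size $k$ and apply Lemma 2.4 with $D_0=D_{\pi^\circ}$. For any $\pi$ we can write $\pi^\circ=\theta\pi+(1-\theta)\pi'$ for some tuple of distributions $\pi'$ and some $\theta\in(0,1)$. Hence $\operatorname{supp}D_\pi\subset\operatorname{supp}D_0$. The set

$$\mathcal F=\{\pi:\mathbb E_{D_\pi}\Gamma=\mathbb E_{D_0}\Gamma\}$$

is compact and contains $\pi^\circ$. Put $A'(\pi)=\mathbb E_{D_\pi}f_0-\mathbb E_{D_0}f_0-A(\pi)$. This function is affine and vanishes at $\pi^\circ$. Accuracy, Lemma 2.4 and (2) give

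$$\mathcal Q(\mu(\pi))-A'(\pi)\le2\epsilon+\eta\qquad(\pi\in\mathcal F).\tag{3}$$

Fix $0<\gamma<\beta/2$ and define

$$H(\pi)=\sum_jn_j\,\mathrm{KL}(\pi_j\|\pi_j^\circ),\qquad\Psi(\pi)=\mathcal Q(\mu(\pi))-A'(\pi)-\gamma H(\pi).$$

Let $\pi^*$ maximize the continuous function $\Psi$ on $\mathcal F$. Since $\Psi(\pi^*)\ge\Psi(\pi^\circ)=0$, inequality (3) gives

$$H(\pi^*)\le(2\epsilon+\eta)/\gamma.\tag{4}$$

Let $\Sigma_j=\operatorname{Cov}_{\pi_j^*}(\Phi_j)$, and let $E_j$ be the span of its eigenvectors with eigenvalue at least $1/4$. By Lemma 2.5, $E=\prod_jE_j$ has codimension at most $32H(\pi^*)$. For $u\in E$, put

$$h_j(\omega)=\langle\Sigma_j^{-1}u_j,\ \Phi_j(\omega)-\mu_j(\pi^*)\rangle,\qquad\pi_j^\theta=(1+\theta h_j)\,\pi_j^*,$$

where the inverse is taken on $E_j$. For small $|\theta|$, each $\pi_j^\theta$ is a distribution with the same support as $\pi_j^*$. Moreover,

$$\mu(\pi^\theta)=\mu(\pi^*)+\theta u,\qquad\frac{d^2}{d\theta^2}\Big|_{\theta=0}\mathrm{KL}(\pi_j^\theta\|\pi_j^\circ)=\mathbb E_{\pi_j^*}h_j^2=\langle u_j,\Sigma_j^{-1}u_j\rangle\le4\|u_j\|^2 .$$

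The requirement $\pi^\theta\in\mathcal F$ imposes $k$ homogeneous linear equations on $u$. If $\dim\mathcal S>k+32H(\pi^*)$, some nonzero $u\in\mathcal S\cap E$ satisfies them. For this $u$,

$$\frac{d^2}{d\theta^2}\Big|_{\theta=0}\Psi(\pi^\theta)\ge(2\beta-4\gamma)\sum_jn_j\|u_j\|^2>0,$$

which contradicts the maximality of $\pi^*$. By (4), we conclude that $k\ge\dim\mathcal S-32(2\epsilon+\eta)/\gamma$. Let $\eta\to0$ and $\gamma\to\beta/2$. ∎

For the remark in Section 2.2, attainment lets us take $\eta=0$ in the proof of Lemma 2.4. Add the equation $\mathbb E_{D_\pi}f_0=\mathbb E_{D_0}f_0$ to the definition of $\mathcal F$. Then $V(D_\pi)\le V(D_0)$ on $\mathcal F$, so (3) still holds. The rest of the proof is unchanged, with $k+1$ equations.

### A.1 Proof of Lemma 2.4

Choose $x_0$, a point $y_0\in Y_{D_0}(x_0)$ and a maximizer $\alpha_0$ whose value is at most $V(D_0)+\eta$. Put $f_0(\xi)=f(x_0,\alpha_0,y_0;\xi)$.

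Let $\Gamma_\alpha(\xi)$ be the gradient, or a supergradient, of $f(x_0,\cdot,y_0;\xi)$ at $\alpha_0$. Let $\Gamma_y(\xi)$ be the gradient, or a subgradient, of $g(x_0,\cdot;\xi)$ at $y_0$. They can be chosen so that

$$\mathbb E_{D_0}\Gamma_y=0,\qquad\langle\mathbb E_{D_0}\Gamma_\alpha,\ \alpha-\alpha_0\rangle\le0\quad(\alpha\in\mathcal A).$$

In the differentiable case these are the first-order conditions. Otherwise they follow from the sum rule and the optimality condition for finite convex functions [17, Theorems 23.8 and 27.4].

Set $\Gamma=(\Gamma_\alpha,\Gamma_y)$. If $\mathbb E_D\Gamma=\mathbb E_{D_0}\Gamma$, the same conditions hold under $D$. By convexity $y_0\in Y_D(x_0)$, and by concavity $\alpha_0$ is still a maximizer. Hence $V(D)\le\mathbb E_Df_0$. ∎

### A.2 Proof of Lemma 2.5

We use the coupling of [14]. Draw $\omega'$ uniformly from $\Omega^r$ and build $\omega$ one letter at a time. Given $\omega_{<i}$, let $q_i$ be the density of $\pi(\omega_i\in\cdot\mid\omega_{<i})$ with respect to the uniform law on $\Omega$. Set $\omega_i=\omega_i'$ with probability $\min\{1,q_i(\omega_i')\}$. Otherwise draw $\omega_i$ with probabilities proportional to $(q_i-1)_+$. Since $\omega_i'$ is independent of $\omega_{<i}$, we have $\omega\sim\pi$.

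Jensen's inequality, the bound $(1-q)_+^2\le2(q\ln q-q+1)$, and the chain rule for relative entropy give

$$\sum_i\mathbb E\big[\Pr(\omega_i\ne\omega_i'\mid\omega')^2\big]\le\sum_i\mathbb E\,(1-q_i(\omega_i'))_+^2\le2\,\mathrm{KL}(\pi\|\pi^\circ).$$

Put $\Theta=\mathbb E[\Phi(\omega)\mid\omega']-\Phi(\omega')$. Its $i$-th block has norm at most $2\sqrt n\,\Pr(\omega_i\ne\omega_i'\mid\omega')$. Therefore $\mathbb E\|\Theta\|^2\le8n\,\mathrm{KL}(\pi\|\pi^\circ)$, and $\mathbb E\,\Theta\Theta^\top$ has at most $32n\,\mathrm{KL}(\pi\|\pi^\circ)$ eigenvalues above $1/4$.

Let $v$ be a unit vector in the span of the other eigenvectors, and write $\mathrm{sd}$ for standard deviation. Conditional expectation does not increase variance, so

$$\mathrm{sd}\langle v,\Phi(\omega)\rangle\ge\mathrm{sd}\langle v,\Phi(\omega')+\Theta\rangle\ge1-\tfrac12 .$$

The Courant–Fischer theorem completes the proof. ∎

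## Appendix B. Analysis of Convex Surrogates

We prove the lower bounds of Theorem 3.1 in B.1 and the upper bounds in B.2.

### B.1 Lower bounds

Put $\tau=\rho(1-p)$ and take $0<\kappa\le\min\{p,\tau\}$. Choose finitely supported distributions $A_j,B_j$ on $[0,R]$ for $j\le J$, and put $\Delta_j=A_j-B_j$. Choose also background measures $N^+$ and $N^-$ of masses $p-\kappa$ and $1-p-\kappa$. A background example has the same score and the same label in every task.

We use $J$ sign components of length $m$. For each $j$, draw $\omega\sim\pi_j$, $s\sim A_j$ and $s'\sim B_j$ independently. Then give weight $\kappa/J$ to each of two examples.

- In setting (I), the examples are $(s,\omega)$ and $(s',-\omega)$.
- In setting (II), the first has labels $\mathbf 1$, and its $i$-th score is $s$ if $\omega_i=1$ and $s'$ otherwise. The second has labels $-\mathbf 1$, with $s$ and $s'$ exchanged.

In both settings, writing $v_j=\mu_{j,i}$, we get

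$$pP_i=N^++\frac\kappa{2J}\sum_j(A_j+B_j+v_j\Delta_j),\qquad(1-p)Q_i=N^-+\frac\kappa{2J}\sum_j(A_j+B_j-v_j\Delta_j).$$

Thus $D_\pi\in\mathcal D$, and the risk of task $i$ is a function $\varphi(v)$, as in Corollary 2.7.

First take $\kappa=\min\{p,\tau\}$ and place both backgrounds at score $0$. Then $\tau Q_i^\rho$ consists of all non-background negatives together with $(\tau-\kappa)\delta_0$. With $\Delta_v=\sum_jv_j\Delta_j$, this gives

$$\varphi(v)=\text{affine}(v)-\frac{\kappa^2}{4p\tau J^2}K(\Delta_v,\Delta_v).$$

By Corollary 2.7, for any $\sigma>0$,

$$-K(\Delta_v,\Delta_v)\ge\sigma\|v\|^2\ \text{ for all }v\quad\Longrightarrow\quad k^*(\epsilon)\ge(J-C\epsilon J^2/\sigma)\,m.\tag{5}$$

**Part (a).** Take $J=1$ and $\Delta_1=\delta_R-\delta_0$. Then (5) applies with $\sigma=\ell(R)+\ell(-R)-2\ell(0)>0$. This also proves the lower bound in (b) when $k_0=1$.

**Part (c).** Put $h=\min\{c,R-c\}/((2\nu+1)J)$ and

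$$\zeta_j=\sum_{l=0}^{\nu+1}(-1)^l\binom{\nu+1}l\delta_{((2\nu+1)(j-1)+l)h}.$$

Let $\zeta_j'$ be $\zeta_j$ shifted right by $c+\nu h$. All these measures are supported in $[0,R]$ and annihilate polynomials of degree at most $\nu$. So $K$ vanishes on any pair of them over whose supports $c+t-s$ does not change sign. This covers every ordered pair except $(\zeta_j',\zeta_j)$. For that pair only one term is nonzero, and $K(\zeta_j',\zeta_j)=(-1)^{\nu+1}h^\nu$.

The measure $\Delta_j=2^{-\nu-1}(\zeta_j+(-1)^\nu\zeta_j')$ has mass zero and total variation $2$, so it is a difference of two distributions. We get $-K(\Delta_v,\Delta_v)=4^{-\nu-1}h^\nu\|v\|^2$. By (5), $k^*(\epsilon)\ge(J-C'\epsilon J^{\nu+2})m$. Take $J=\lfloor(2C'\epsilon)^{-1/(\nu+1)}\rfloor$.

**Part (d).** Put $a_j=1+j(e^R-1)/J$ for $0\le j\le J$. Take $\Delta_j=\delta_{\ln a_j}-\delta_0$ for $j\ge1$, and write $v_0=-\sum_{j\ge1}v_j$. Since $\ell(t-s)=\ln(e^s+e^t)-s$ and $\sum_{j\ge0}v_j=0$,

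$$-K(\Delta_v,\Delta_v)=\int_0^\infty\sum_{j,l=0}^J\frac{v_jv_l}{a_j+a_l+\theta}\,d\theta .$$

The Cauchy matrix in the integrand is positive definite. By Cauchy's determinant formula, the $j$-th diagonal entry of its inverse is

$$(2a_j+\theta)\prod_{l\ne j}\Big(\frac{a_j+a_l+\theta}{a_j-a_l}\Big)^2 .$$

We have $\prod_{l\ne j}|a_j-a_l|=((e^R-1)/J)^J\,j!\,(J-j)!\ge((e^R-1)/(2e))^J$. So for $\theta\le1$ the inverse has trace at most $e^{C'J}$, and (5) applies with $\sigma=e^{-C'J}$. Taking $J=\lfloor\ln(1/\epsilon)/(2C')\rfloor$ gives $k^*(\epsilon)\ge Jm/2$ for small $\epsilon$.

**Part (b) with $k_0=2$.** Here we choose the backgrounds differently. Put $a=(R-c)/2$ and $\kappa=\min\{pa/R,\ \tau,\ 1-p-\tau\}$. Take $J=2$ and

$$(A_1,B_1)=(\delta_R,\delta_a),\qquad(A_2,B_2)=(\delta_a,\delta_0),$$
$$N^+=(p-\kappa)\delta_R,\qquad N^-=(\tau-\tfrac{3\kappa}4)\delta_a+(1-p-\tau-\tfrac\kappa4)\delta_0 .$$

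The negatives with positive score have mass $\tau-\kappa v_2/4$. Hence $\tau Q_i^\rho$ has mass $\frac\kappa4(1-v_1)$ at $R$, mass $\frac\kappa4(v_2)_+$ at $0$, and the rest at $a$. With $\psi(t)=p\,\mathbb E_{P_i}(c+t-s)^2$, which is affine in $v$, we obtain

$$p\tau\,\varphi(v)=\tau\psi(a)+\tfrac\kappa4(1-v_1)\big(\psi(R)-\psi(a)\big)+\tfrac\kappa4(v_2)_+\big(\psi(0)-\psi(a)\big).\tag{6}$$

Put $X=(R-a)v_1$, $Y=av_2$ and $S=p\,\mathbb E_{P_i}s$. Then $S=\text{const}+\frac\kappa4(X+Y)$ and

$$\psi(t)-\psi(t')=(t-t')\big(p(t+t'+2c)-2S\big).$$

So the second term of (6) is affine plus $\frac{\kappa^2}8X(X+Y)$.

Since $S\ge(p-\kappa)R$, we have $\psi(0)-\psi(a)\ge a(3pa-2\kappa R)\ge\kappa a^2$. Also $(v_2)_+\ge(v_2+v_2^2)/2$ on $[-1,1]$. The third term of (6) is therefore at least $\frac{\kappa^2}8(aY+Y^2)$, with equality at $v=0$.

Finally, $R-a\ge a$ gives $X^2+XY+Y^2\ge a^2\|v\|^2/2$. Corollary 2.7 applies with $J=2$ and $\sigma=\kappa^2a^2/(16p\tau)$. ∎

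### B.2 Upper bounds

It suffices to treat one task and concatenate the blocks. Expectations under $P$ and $Q$ are expectations under $D$, because $p$ is known.

For $\rho<1$, let the lower-level variable $\lambda$ minimize $\rho\lambda+\mathbb E_Q(t-\lambda)_+$. Every minimizer satisfies $Q(t>\lambda)\le\rho\le Q(t\ge\lambda)$. Hence, for every function $\psi$,

$$\mathbb E_{Q^\rho}\psi=\psi(\lambda)+\rho^{-1}\mathbb E_Q\big[\psi(\max\{t,\lambda\})-\psi(\lambda)\big].\tag{7}$$

For $\rho=1$ no threshold is needed.

For a polynomial loss of degree $n\ge1$, expand $\ell(t-s)=\sum_{l=0}^ns^l\psi_l(t)$, where $\psi_n$ is constant. For $1\le l<n$, let $y_l$ minimize $\mathbb E_P(y_l-s^l)^2$. Then

$$K(P,Q^\rho)=\psi_n\,\mathbb E_Ps^n+\mathbb E_{Q^\rho}\Big[\psi_0+\sum_{1\le l<n}y_l\psi_l\Big].$$

Together with (7), this is an exact formulation of size $n$, or of size $n-1$ if $\rho=1$.

**Part (b).** Take $n=2$. It remains to treat $\rho<1$ and $R\le c$. The function $\psi(t)=(t+c)^2-2y_1(t+c)$ is then nondecreasing on $[0,R]$. So the left side of (7) is the minimum of the right side over $\lambda\in[0,R]$ [18], and $\lambda$ can be made primal.

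**Part (d).** The loss is analytic near $[-R,R]$. By Bernstein's theorem [19, Chapter 7], a polynomial of degree $O(\ln(1/\epsilon))$ approximates it uniformly within $\epsilon$.

**Part (c).** The $\nu$-th differences of $\ell'$ with step $h$ have $L^1$ norm $O(h^\nu)$. Jackson's theorem in $L^1$ [19, Chapter 7] therefore gives a polynomial $\ell_n$ of degree at most $n$ with $\int_{-R}^R|\ell'-\ell_n'|=O(n^{-\nu})$. We represent the risk of $\ell_n$ exactly, as above.

For the remainder, let $\theta_j=(j-\frac12)/n$ for $1\le j\le n$, and let $\hat s_j$ minimize $(1-\theta_j)\hat s_j+\mathbb E_P(s-\hat s_j)_+$. Any minimizer is a $\theta_j$-quantile of $P$. So the distribution functions of $P$ and $\hat P=\frac1n\sum_j\delta_{\hat s_j}$ differ by at most $1/(2n)$. Apply (7) to $\psi(t)=\mathbb E_{\hat P}(\ell-\ell_n)(t-s)$. Integration by parts bounds the error by $\frac1{2n}\int|\ell'-\ell_n'|=O(n^{-\nu-1})$. The size is at most $2n$. ∎

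## Appendix C. Analysis of AUC with a Shared Encoder

If $\ell(u)+\ell(-u)=1$, then $K(P,P)=1/2$ for every distribution $P$. Writing $M_i=pP_i+(1-p)Q_i$ for the pooled score law, we obtain

$$K(P_i,Q_i)=\frac{K(P_i,M_i)-p/2}{1-p}.\tag{8}$$

### C.1 Proof of Theorem 3.2(a)

We use the bound of Carl and Pajor on the Gelfand numbers of operators from $\ell_1^N$ to a Hilbert space, in the following form.

**Lemma C.1 ([16]).** Let $\mathcal T$ be a set of at most $N$ points in a Euclidean unit ball, where $N\ge2$. For every $n\ge1$ there is a map $\Gamma:\mathcal T\to\mathbb R^n$ with the following property. Any two distributions on $\mathcal T$ with the same expectation of $\Gamma$ have means within distance $C\sqrt{\ln N/n}$, where $C$ is an absolute constant.

Put $\Lambda=\ln(2dG)$. Score differences are integers in $[-2dG^2,2dG^2]$, so we may regard $\ell$ as a function on the cyclic group of order $4dG^2+1$. Its cyclic variation is at most $2$. Summation by parts gives $|\hat\ell(j)|\le1/(2|j|)$ for $0<|j|\le2dG^2$, and hence $\sum_j|\hat\ell(j)|\le C\Lambda$. Split each Fourier coefficient into two factors of equal modulus and pass to real coordinates. This gives

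$$\ell(t-s)=\langle u(s),v(t)\rangle,\qquad\|u(s)\|^2,\ \|v(t)\|^2\le C\Lambda .$$

Define

$$U(\xi)=m^{-1/2}\big(\mathbb I[b_i=1]\,u(s_i)\big)_{i\le m},\qquad W(\xi)=m^{-1/2}\big(v(s_i)\big)_{i\le m}.$$

Both have squared norm at most $C\Lambda$. By (8),

$$F(D)=\frac{\langle\mathbb EU,\mathbb EW\rangle}{p(1-p)}-\frac p{2(1-p)} .$$

The map $W$ does not depend on the labels. It takes at most $\min\{(2G+1)^d,(2dG^2+1)^m\}\le e^{C\Lambda\min\{m,d\}}$ values. The map $U$ takes at most $e^{C\Lambda m}$ values. Apply Lemma C.1 to their rescaled ranges to obtain $\Gamma_1$ and $\Gamma_2$, and set

$$g(y;\xi)=\tfrac12\|y_1-\Gamma_1(U(\xi))\|^2+\tfrac12\|y_2-\Gamma_2(W(\xi))\|^2 .$$

Let $\hat U(y_1)$ be the mean of some distribution on the range of $U$ with $\mathbb E\Gamma_1=y_1$, or zero if there is none. Define $\hat W(y_2)$ in the same way. We use the standard first-order correction of the plug-in estimate:

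$$f(y;\xi)=\frac{\langle\hat U,W(\xi)\rangle+\langle U(\xi),\hat W\rangle-\langle\hat U,\hat W\rangle}{p(1-p)}-\frac p{2(1-p)} .$$

At the lower-level solution,

$$|V(D)-F(D)|=\frac{|\langle\mathbb EU-\hat U,\ \mathbb EW-\hat W\rangle|}{p(1-p)}\le C\Lambda\,\min\Big\{1,\sqrt{\frac{\Lambda m}n}\Big\}\sqrt{\frac{\Lambda\min\{m,d\}}n}.$$

This is at most $\epsilon$ if either $n\ge C'\Lambda^2\min\{m,\sqrt{md}\}/\epsilon$ or $n\ge C'\Lambda^3d/\epsilon^2$. The size is $2n$. ∎

### C.2 Proof of Theorem 3.2(b)

We first build a family with $p=1/2$. Its parameters are integers $L,r\ge1$, $q\ge2$ and $1\le m_0<2^L$. It has $m'=rm_0$ tasks and uses $rL+1$ feature coordinates.

**Heads.** The coordinates consist of one special coordinate and $r$ groups of $L$ coordinates. Fix $m_0$ distinct nonempty subsets of $\{1,\dots,L\}$. A task $i$ is a pair $(a,S)$ of a group $a$ and one of these subsets. Its head equals $1$ on the special coordinate and on the coordinates $S$ of group $a$, and $0$ elsewhere.

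**Components.** Components $1,\dots,q$ are sign components of length $m'$. Component $0$ has alphabet $\{1,\dots,q\}^L$ and length $r$. For a word $\omega$ of this component and $i=(a,S)$, put $t_i(\omega)=\sum_{l\in S}\omega_{a,l}\in\{1,\dots,Lq\}$.

Let $e_1,\dots,e_q\in\mathbb R^{q-1}$ satisfy $\langle e_j,e_{j'}\rangle=q\,\mathbb I[j=j']-1$, and read their indices modulo $q$. Then $\sum_je_j=0$ and $\sum_je_je_j^\top=qI$. Define $\phi_0(\omega_a)=(e_{t_{(a,S)}})_S$, so that $\|\phi_0\|^2=n_0=m_0(q-1)$.

Of two distinct subsets, one contains an element that the other does not. The residues of the subset sums are therefore uniform and pairwise independent under the uniform law. Thus $\phi_0$ has mean zero and identity covariance. We write $\mu_{0,i}=\mathbb E_{\pi_0}e_{t_i}$.

**Data.** The distribution $D_\pi$ is an equal mixture of two parts.

- Draw $\omega\sim\pi_0$. The special coordinate is $0$ and the groups hold $2\omega$. The labels are $\mathbf 1$ or $-\mathbf 1$ with equal probability.
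- Draw $l$ uniformly from $\{1,\dots,Lq\}$. Let $j(l)\in\{1,\dots,q\}$ be its residue, and draw $b\sim\pi_{j(l)}$. The groups hold $0$. With equal probability, either the special coordinate is $2l-1$ and the labels are $b$, or it is $2l+1$ and the labels are $-b$.

Every task is balanced, and

$$P_i-M_i=\frac1{4Lq}\sum_{l=1}^{Lq}\mu_{j(l),i}\,(\delta_{2l-1}-\delta_{2l+1}).$$

The pooled law $M_i$ is the average of a fixed distribution and the law of $2t_i$. By (8), $K(P_i,Q_i)=\frac12+2K(P_i-M_i,M_i)$. We also have

$$K(\delta_{2l-1}-\delta_{2l+1},\ \delta_{2t})=\mathbb I[t=l],\qquad\Pr(t_i\equiv j\bmod q)=\frac{1+\langle e_j,\mu_{0,i}\rangle}q .$$

Hence (2) holds with equality for

$$\mathcal Q(\mu)=\frac1{4Lq^2m'}\sum_{i=1}^{m'}\sum_{j=1}^q\mu_{j,i}\,\langle e_j,\mu_{0,i}\rangle .$$

Let $\mathcal S$ be the subspace defined by $u_{j,i}=\sqrt{m_0}\,\langle e_j,u_{0,i}\rangle$ for all $j\ge1$ and all $i$. It has dimension $m'(q-1)$. On $\mathcal S$,

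$$\mathcal Q(u)=\frac{\sqrt{m_0}}{4Lqm'}\|u_0\|^2,\qquad\sum_{j=0}^qn_j\|u_j\|^2\le2m_0q\,\|u_0\|^2 .$$

So Theorem 2.6 applies with $\beta=1/(8Lq^2m'\sqrt{m_0})$.

**General $p$ and $m\ge m'$.** Repeat each task $\lfloor m/m'\rfloor$ times. Give the remaining tasks zero heads and the labels of the first task, so that their risks are constant. Scale the distribution to mass $2\kappa$, where $\kappa=\min\{p,1-p\}$. Put the remaining mass at $z=0$, with the majority label in every task.

These changes add affine terms and multiply $\mathcal Q$ by a factor of at least $\theta=\kappa^2/(2p(1-p))$. With $\epsilon'=4096L\epsilon/\theta$, Theorem 2.6 gives

$$k^*(\epsilon)\ge m'(q-1)-\tfrac14\epsilon'q^2m'\sqrt{m_0}.\tag{9}$$

**Parameters.** Set $L=\lceil2\log_2(1/\epsilon)\rceil$, and choose $\epsilon_0$ so that $\epsilon'\le1/2$. Put

$$r=\min\Big\{m,\Big\lfloor\frac{d-1}L\Big\rfloor\Big\},\qquad m_0=\Big\lfloor\min\Big\{\frac mr,\frac1{4\epsilon'^2}\Big\}\Big\rfloor,\qquad q=\Big\lfloor\frac1{\epsilon'\sqrt{m_0}}\Big\rfloor .$$

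Then $r\ge1$, $1\le m_0<2^L$, $q\ge2$, $m'\le m$ and $rL+1\le d$. Unused coordinates are set to zero. Every feature entry is at most $2Lq+1\le1/\epsilon\le G$. By (9),

$$k^*(\epsilon)\ge\frac{m'q}4\ge\frac{r\sqrt{m_0}}{8\epsilon'}\ge\frac1{24\epsilon'}\min\Big\{\sqrt{mr},\ \frac r{\epsilon'}\Big\}.$$

If $r=m$, the last minimum equals $m$. Otherwise $r\ge d/(2L)$. In both cases,

$$k^*(\epsilon)\ge\frac1{CL\epsilon}\min\Big\{m,\ \sqrt{\frac{md}L},\ \frac d{L^2\epsilon}\Big\}\ge\frac T{CL^3}.\qquad∎$$
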